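\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algo2e,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{A Square-Root Law for Batch Sizes in Noisy Derivative-Free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch-based methods for derivative-free optimization (DFO) simulate a few design points many times, whereas stochastic approximation simulates many points once. We determine what this replication costs. Consider minimizing a smooth, strongly convex function of $d$ variables with condition number $\kappa\le d^2$ to accuracy $\epsilon$, from values with Gaussian noise of variance $\sigma^2$. There is a critical batch size $n_c=d\sigma^2/\epsilon^2$. We prove that every successful algorithm with at most $cd^2/\log d$ design points needs batch sizes $n_i$ satisfying
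\[
\textstyle\sum_i\min\{n_i/n_c,\sqrt{n_i/n_c}\}=\widetilde\Omega(d\kappa),
\]
and that a finite-difference method matches this bound. This gives the optimal trade-off between design points and samples up to logarithmic factors. In particular, acceleration in the number of design points is incompatible with optimal sample complexity. The law also applies when only samples are counted. The minimax sample complexity is $\widetilde\Theta(d\sqrt\kappa+d^{3/2}\kappa\sigma/\epsilon+d^2\kappa\sigma^2/\epsilon^2)$ whenever this expression is at most $d^2$. The middle term can be polynomially larger than the noiseless and statistical terms together.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many simulation and learning problems, the objective can be observed only through noisy evaluations. We study the problem
\begin{align}\label{eq:problem}
\min_{x\in\R^d}F(x)=\E[f(x)],
\end{align}
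where $F$ is smooth and convex and no derivatives are available. A DFO algorithm for \eqref{eq:problem} must decide where to simulate and how often. We call each distinct location a \emph{design point}, and the number of replications made there its \emph{batch size}.

The methods of \citet{KW} and \citet{Spall} use batches of size one. Batch-based methods instead replicate each finite difference (FD) until it is accurate, and then take a long step \citep{LiLam,BKW}. This is attractive because a new design point often has a cost of its own, such as setting up an experiment or warming up a simulation. Replication is also used in model-based methods \citep{BL}. The starting point of this paper is the work of \citet{LLZ}. They combine a batch-based FD estimator with an adaptive rule for the batch size, prove linear convergence of the iterates, and argue that the sample complexity remains that of the Kiefer--Wolfowitz method. They also observe that overly large batches waste samples. Their analysis treats the dimension and the condition number as constants. It leaves open how large a batch can be before waste sets in, and whether a better estimator could avoid the waste.

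The two resources have been studied separately. With exact values, acceleration reduces the number of points from $\widetilde O(d\kappa)$ to $\widetilde O(d\sqrt\kappa)$ \citep{NS}. This order is optimal for $\kappa\le d^2$ \citep{Dorn}; see also \citet{Wu}. With noise, random differences without replication have a sample complexity with leading term $O(d^2\kappa\sigma^2/\epsilon^2)$ \citep{BP,APT}, and the factor $d^2/\epsilon^2$ is necessary \citep{Shamir}. \citet{Loginov} prove that the convex counterpart of this bound is tight in a range of curvatures. For strongly convex functions with higher-order smoothness, they attain the optimal number of samples in $O(\sqrt\kappa\log(1/\epsilon))$ parallel rounds, using fresh design points within each round.

These results suggest that the two optimal counts can be attained together. They also suggest that the sample complexity is the sum of a noiseless term and a statistical term, as it is for stochastic gradients \citep{GL}. We show that both statements are false on the standard class of smooth convex functions. Our contributions are the following.

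\begin{enumerate}
\item \emph{We prove a square-root law for batch sizes.} The worth of a batch grows linearly up to the size $n_c=d\sigma^2/\epsilon^2$, and only as a square root afterwards. An algorithm needs the equivalent of $\widetilde\Omega(d\kappa)$ batches of size $n_c$. The bound covers all randomized sequential algorithms with at most $cd^2/\log d$ design points, whatever estimators, sampling tests or line searches they use.

\item \emph{We determine the trade-off between design points and samples.} With $N$ design points, $d\sqrt\kappa\lesssim N\lesssim d^2$, and $\epsilon\le\sigma$, the optimal number of samples is
\[
\widetilde\Theta\Big(\frac{d^2\kappa\sigma^2}{\epsilon^2}\max\Big\{1,\frac{d\kappa}{N}\Big\}\Big).
\]
For $\kappa\le d$, a sample-optimal algorithm therefore needs about as many design points as unaccelerated FD gradient descent.

\item \emph{We identify a third regime of the minimax sample complexity.} Between the noiseless and the statistical regimes, the complexity is $\widetilde\Theta(d^{3/2}\kappa\sigma/\epsilon)$. To our knowledge, no earlier lower bound contains this term.
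\end{enumerate}

The lower bounds are the main contribution. The matching algorithm is assembled from known components. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ and $\lesssim$ hide powers of $\log d$ and of the logarithm $\ell$ in \eqref{eq:defs}. The letters $c,C$ denote positive absolute constants.

Section \ref{sec:prelim} describes the model and the gradient estimator, and Section \ref{sec:alg} gives the algorithm. Section \ref{sec:results} states the results, and Section \ref{sec:concl} concludes. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Batch-Based Stochastic Optimization}

Let $\mathcal F(m,M,R)$ be the class of twice continuously differentiable functions on $\R^d$ that satisfy $mI\preceq\nabla^2F\preceq MI$ and have a minimizer $x^*$ with $\|x^*\|\le R$. Unless stated otherwise, $m>0$ and $\kappa=M/m$. An evaluation at $x$ returns $F(x)$ plus an independent $\mathcal N(0,\sigma^2)$ error, where $\sigma>0$.

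An algorithm knows $m,M,R,\sigma$ and $\epsilon$. Its queries, its decision to stop and its output $\widehat x$ are measurable functions of a random seed and the previous answers. It may query anywhere in $\R^d$ and may return to an earlier point at any time. A run has design points $x_1,\dots,x_N$, batch sizes $n_1,\dots,n_N$ and $S=\sum_in_i$ samples. A budget on these quantities must hold for every seed and every sequence of answers. The algorithm is \emph{$\epsilon$-accurate} if $F(\widehat x)-F(x^*)\le\epsilon$ with probability at least $2/3$ for every $F$ in the class. We write
\begin{align}\label{eq:defs}
n_c=\frac{d\sigma^2}{\epsilon^2},\qquad \psi(r)=\min\{r,\sqrt r\},\qquad
V=\sum_{i=1}^N\psi\Big(\frac{n_i}{n_c}\Big),\qquad \ell=\log\Big(6+\frac{6MR^2}{\epsilon}\Big).
\end{align}
We call $V$ the \emph{effective number of batches}.

One exact value suffices to simulate a whole batch. Hence the following result also bounds the number of design points under noise.

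\begin{proposition}[Corollary 2.4 in \citealp{Dorn}]\label{pro:exact}
Let $\kappa\le d^2$ and $0<\epsilon\le mR^2/32$. Every $\epsilon$-accurate randomized algorithm that observes exact values needs a budget of at least $d\sqrt\kappa/4096$ evaluations, even on the quadratic functions in $\mathcal F(m,M,R)$.
\end{proposition}

\subsection{Gradient Estimation}

Draw a uniformly random orthonormal basis $u_1,\dots,u_d$ and fix a perturbation $h>0$. With $\bar f_n$ denoting the mean of $n$ replications, define
\begin{align}\label{eq:estimator}
g_{n,h}(x)=\sum_{l=1}^d\frac{\bar f_n(x+hu_l)-\bar f_n(x-hu_l)}{2h}\,u_l .
\end{align}
Let $F_h(x)$ be the average of $F$ over the ball of radius $h$ centered at $x$. The next result combines the identity of \citet{FKM} with the Poincar\'e argument of \citet{ACPT}. \citet{Loginov} analyze random bases in the same way.

\begin{proposition}\label{pro:variance}
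Let $d\ge2$ and $F\in\mathcal F(m,M,R)$. Then $\E[g_{n,h}(x)]=\nabla F_h(x)$ and
\begin{align}\label{eq:variance}
\E\|g_{n,h}(x)-\nabla F_h(x)\|^2\le 2M^2h^2+\frac{d\sigma^2}{2nh^2}.
\end{align}
\end{proposition}

The first term in \eqref{eq:variance} comes from the deviation of $F$ from a quadratic at the chosen design points. Replication does not reduce it. After balancing the two terms in $h$, the variance decays like $n^{-1/2}$. We will show that this square root cannot be avoided by any other use of the samples.

\section{Proposed Algorithm}\label{sec:alg}

Algorithm \ref{alg:main} applies the accelerated scheme of \citet{Nesterov} to $F_h$, with a batch size chosen by the user. As in \citet{GL}, the step size is reduced once the variance becomes the limiting factor. The deterministic sequence $e_k$ is a bound on the expected error.

\begin{algorithm2e}[ht]
\caption{Accelerated FD Algorithm with a Prescribed Batch Size}\label{alg:main}
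\KwIn{Batch size $n$ and parameters $m,M,R,\sigma,\epsilon$.}
\textbf{Initialization:} Set $r=n/n_c$, $h^2=\frac{\epsilon}{3M}\min\{1,r^{-1/2}\}$, $s^2=3M\epsilon/\psi(r)$, $x_0=z_0=0$, $e_0=MR^2+\epsilon$ and $k=0$.\\
\While{$e_k>\epsilon/6$}{
Set $\theta_k=\min\{\kappa^{-1/2},\,me_k/(2s^2)\}$ and $y_k=(x_k+\theta_kz_k)/(1+\theta_k)$.\\
Compute $g_k=g_{n,h}(y_k)$ from \eqref{eq:estimator} with a new random basis.\\
Set $x_{k+1}=y_k-(\theta_k^2/m)g_k$ and $z_{k+1}=(1-\theta_k)z_k+\theta_ky_k-(\theta_k/m)g_k$.\\
Set $e_{k+1}=(1-\theta_k/2)e_k$ and $k\gets k+1$.}
\Return $x_k$
\end{algorithm2e}

The choice of $h$ explains the critical batch size. For $n\le n_c$, the perturbation is as large as the smoothing error $Mh^2/2$ permits, and the noise term dominates \eqref{eq:variance}. For $n>n_c$, the perturbation must shrink to keep the two terms balanced.

\section{Theoretical Results}\label{sec:results}

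The lower bounds use two absolute constants $c_0\le1/32$ and $C_0$, which are fixed in Appendix \ref{app:lower}.

\begin{assumption}[Parameter range]\label{ass:range}
We have $d\ge C_0$, $C_0\le\kappa\le d^2$ and $0<\epsilon\le c_0mR^2$.
\end{assumption}

There is no restriction on $\sigma$. We begin with the guarantee for Algorithm \ref{alg:main}, proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
For every $d\ge2$, $\epsilon>0$ and integer $n\ge1$, Algorithm \ref{alg:main} is $\epsilon$-accurate on $\mathcal F(m,M,R)$. It uses at most
\[
8d\sqrt\kappa\,\ell+\frac{144\,d\kappa}{\psi(n/n_c)}
\]
batches of size $n$.
\end{theorem}

Our main theorem shows that the second term is unavoidable, even when the batch sizes are unequal and depend on the data.

\begin{theorem}[Square-root law]\label{thm:lower}
Suppose that Assumption \ref{ass:range} holds. Consider an algorithm with the budget $N\le c_0d^2/\log d$ and one of the two budgets
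\[
\text{\rm(i)}\quad V\le\frac{c_0\,d\kappa}{\log^{11}d},
\qquad\qquad
\text{\rm(ii)}\quad S\le c_0\,d\kappa\,n_c .
\]
Then there is an infinitely differentiable $F\in\mathcal F(m,M,R)$ such that
\[
\Prob\big(F(\widehat x)-F(x^*)\le\epsilon\big)\le e^{-d/2}.
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. The hard function has a narrow valley of dimension about $d/2$ with an unknown orientation. Its minimizer is determined by a weak slope along the valley floor. Hiding a signal in a tube around an unknown linear map is an idea from the lower bound of \citet{Raj} for bandit convex optimization.

The new ingredient is a random roughness placed on the walls of the valley at many scales, where the large curvature keeps the function convex. This roughness acts as a second noise that is identical in all replications at a point. It could be cancelled by moving exactly parallel to the floor, but we show that $N\ll d^2$ design points reveal only a small fraction of those directions. In the other directions, an interpolation argument shows that the roughness can imitate the slope.

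The following consequences are proved in Appendix \ref{app:cor}. The first is a converse to Theorem \ref{thm:lower} for unequal batches. For $N\lesssim d^2$ and batch sizes up to $\kappa n_c$, the single number $V$ decides, up to logarithmic factors, whether a schedule is sufficient.

\begin{corollary}[Arbitrary batch schedules]\label{cor:schedule}
Let $d\ge2$ and let $n_1,\dots,n_N\le\kappa n_c$ be positive integers with $V\ge152\,d\kappa\ell\,(1+\log N)$. Then there is an $\epsilon$-accurate algorithm that uses at most $N$ batches, the $i$-th of size at most $n_i$.
\end{corollary}

Let $S^*(N)$ be the smallest sample budget of an $\epsilon$-accurate algorithm with at most $N$ design points.

\begin{corollary}[Design points versus samples]\label{cor:frontier}
Suppose that Assumption \ref{ass:range} holds and $16d\sqrt\kappa\,\ell\le N\le c_0d^2/\log d$. Then
\[
c\,\frac{d^2\kappa\sigma^2}{\epsilon^2}\max\Big\{1,\frac{d\kappa}{N\log^{22}d}\Big\}
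\;\le\;S^*(N)\;\le\;
N+C\,\frac{d^2\kappa\sigma^2}{\epsilon^2}\max\Big\{1,\frac{d\kappa}{N}\Big\}.
\]
The lower bound also holds for smaller $N$.
\end{corollary}

The additive $N$ is negligible when $\epsilon\le\sigma$. Keeping the sample complexity $O(d^2\kappa\sigma^2/\epsilon^2)$ of stochastic approximation thus requires $\widetilde\Omega(\min\{d\kappa,d^2\})$ design points. Below this number, the product $NS$ is essentially constant. Full acceleration saves a factor $\sqrt\kappa$ in design points and loses the same factor in samples. Table \ref{tab:regimes} lists the resulting regimes for equal batches.

\begin{table}[ht]
\centering
\caption{Optimal resources for a common batch size $n$, up to logarithmic factors, when $N\lesssim d^2$.}\label{tab:regimes}
\vspace{0.5em}
\begin{tabular}{lll}
\toprule
Batch size & Design points & Samples\\
\midrule
$n\le n_c$ & $d\kappa\,n_c/n$ & $d\kappa\,n_c$\\
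$n_c\le n\le\kappa n_c$ & $d\kappa\sqrt{n_c/n}$ & $d\kappa\sqrt{n\,n_c}$\\
$n\ge\kappa n_c$ & $d\sqrt\kappa$ & $d\sqrt\kappa\,n$\\
\bottomrule
\end{tabular}
\end{table}

If $\sigma<\epsilon/\sqrt d$, then $n_c<1$ and a single evaluation already exceeds the critical size. The law therefore matters even when design points are free. Let $S^*$ be the smallest sample budget of any $\epsilon$-accurate algorithm.

\begin{corollary}[Minimax sample complexity]\label{cor:minimax}
Suppose that Assumption \ref{ass:range} holds, and let
\[
\overline S=d\sqrt\kappa+\frac{d^{3/2}\kappa\sigma}{\epsilon}+\frac{d^2\kappa\sigma^2}{\epsilon^2}.
\]
Then
\[
\frac{c\,\min\{\overline S,d^2\}}{\log^{11}d}\;\le\; S^*\;\le\; C\big(\overline S+d\sqrt\kappa\,\ell\big).
\]
\end{corollary}

The middle term dominates when $\kappa^{-1/2}<\sigma\sqrt d/\epsilon<1$. For example, let $\kappa=d$ and $\sigma=\epsilon d^{-3/4}$. Both outer terms equal $d^{3/2}$, but the complexity is $\widetilde\Theta(d^{7/4})$. The corollary also locates the noise level at which the accelerated complexity $d\sqrt\kappa$ is lost, namely $\sigma\approx\epsilon/\sqrt{d\kappa}$.

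\begin{corollary}[Convex objectives]\label{cor:convex}
Let $m=0$, $d\ge C$ and $C\le MR^2/\epsilon\le d^2$. Then Corollaries \ref{cor:frontier} and \ref{cor:minimax} hold on $\mathcal F(0,M,R)$ with $\kappa=MR^2/\epsilon$ and different absolute constants. In particular,
\[
S^*=\widetilde\Theta\Big(d\sqrt{\frac{MR^2}{\epsilon}}+\frac{d^{3/2}\sigma MR^2}{\epsilon^2}+\frac{d^2\sigma^2MR^2}{\epsilon^3}\Big)
\]
whenever the expression in parentheses is at most $d^2$.
\end{corollary}

\begin{remark}
These are worst-case results over the class defined by $m$ and $M$. The third derivatives of our hard functions grow as $\epsilon$ decreases. If they are bounded by a fixed $\rho$, the first term of \eqref{eq:variance} improves to $O(\rho^2h^4)$. The faster rate $\epsilon^{-3/2}$ considered by \citet{LLZ} then applies as $\epsilon\to0$ \citep[see][]{Loginov}, and we do not claim a trade-off in that limit.
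\end{remark}

\section{Conclusions}\label{sec:concl}

We have quantified the cost of replication in smooth convex DFO. Batches of size up to $d\sigma^2/\epsilon^2$ lose nothing in the order of the sample complexity, and larger batches have square-root returns for every algorithm with $N\lesssim d^2$. This law gives the trade-off between design points and samples, and a new term in the minimax complexity.

Two questions remain open. The logarithmic factors in the lower bound have not been optimized. The trade-off beyond $d^2$ design points, where an algorithm may be able to learn a full preconditioner, is not covered by our argument.

\appendix

\section{Proofs for Algorithm \ref{alg:main}}\label{app:upper}

\subsection{Proof of Proposition \ref{pro:variance}}

Let $u$ be uniform on the unit sphere. The divergence theorem gives $(d/h)\E[F(x+hu)u]=\nabla F_h(x)$. Each $u_l$ has the law of $u$, so the formula for the mean follows.

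Define
\[
b(u)=\frac{F(x+hu)-F(x-hu)}{2h}-\nabla F(x)^\top u .
\]
This function is odd, and $\|\nabla b(u)\|\le Mh$ for $\|u\|=1$. The Poincar\'e inequality on the sphere gives $\E[b(u)^2]\le\E\|\nabla b(u)\|^2/(d-1)\le M^2h^2/(d-1)$. By orthonormality,
\[
\E\|g_{n,h}(x)-\nabla F(x)\|^2=d\,\E[b(u)^2]+\frac{d\sigma^2}{2nh^2}\le2M^2h^2+\frac{d\sigma^2}{2nh^2}.
\]
The second moment about the mean is no larger. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

The function $F_h$ is $m$-strongly convex and $M$-smooth, and $F\le F_h\le F+Mh^2/2\le F+\epsilon/6$. Since $d\sigma^2/n=\epsilon^2/r$, the right side of \eqref{eq:variance} is at most $(2/3+3/2)M\epsilon/\psi(r)\le s^2$. Define
\[
\mathcal E_k=F_h(x_k)-F_h(x^*)+\frac m2\|z_k-x^*\|^2 .
\]
Then $\mathcal E_0\le MR^2+\epsilon/6\le e_0$.

Fix $k$, drop this index, and let $\E_k$ denote expectation given the past. Put $\bar g=\nabla F_h(y)$ and $\eta=\theta^2/m\le1/M$. Smoothness gives
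\[
\E_k[F_h(x_{k+1})]\le F_h(y)-\frac\eta2\|\bar g\|^2+\frac\eta2s^2 .
\]
The identity $\theta(z-y)=y-x$ and convexity of the squared norm give
\begin{align*}
\frac m2\E_k\|z_{k+1}-x^*\|^2\le{}&(1-\theta)\frac m2\|z-x^*\|^2+\theta\frac m2\|y-x^*\|^2\\
&+(1-\theta)\bar g^\top(x-y)+\theta\bar g^\top(x^*-y)+\frac\eta2(\|\bar g\|^2+s^2).
\end{align*}
Add these inequalities, and use
\[
\bar g^\top(x-y)\le F_h(x)-F_h(y),\qquad
\bar g^\top(x^*-y)\le F_h(x^*)-F_h(y)-\frac m2\|y-x^*\|^2 .
\]
We obtain $\E_k[\mathcal E_{k+1}]\le(1-\theta_k)\mathcal E_k+\theta_k^2s^2/m$. Since $\theta_k^2s^2/m\le\theta_ke_k/2$, induction gives $\E[\mathcal E_k]\le e_k$. At termination, $\E[F(x_k)]-F(x^*)\le e_k+\epsilon/6\le\epsilon/3$. Markov's inequality shows that the algorithm is $\epsilon$-accurate.

At most $1+2\sqrt\kappa\,\ell$ iterations have $\theta_k=\kappa^{-1/2}$. Every other iteration increases $1/e_k$ by at least $m/(4s^2)$, so there are at most $1+24s^2/(m\epsilon)=1+72\kappa/\psi(r)$ of them. Each iteration uses $2d$ batches, and $\ell\ge1$. \qed

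\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In this appendix, $d$ is larger than an absolute constant. The constants $c_0$ and $C_0$ are chosen last, and no other constant depends on them. Set
\[
t=\lceil4\log d\rceil,\qquad \tau=t+1,\qquad B=\lfloor d/(2t)\rfloor,\qquad q=Bt,\qquad p=d-q .
\]
Then $d/3\le q\le d/2$. Write $x=(y,z)\in\R^p\times\R^q$, and split each $w\in\R^q$ into blocks $w^1,\dots,w^B\in\R^t$.

We use the following small-ball bound. If $Z$ is Gaussian in $\R^k$, with any mean and with covariance at least $s^2I$, then
\begin{align}\label{eq:smallball}
\Prob\big(\|Z\|\le s\sqrt k/40\big)\le(\sqrt e/40)^k\le e^{-3k}.
\end{align}
Indeed, the density is at most $(2\pi s^2)^{-k/2}$, and the unit ball has volume at most $(2\pi e/k)^{k/2}$.

\subsection{Construction of the Hard Functions}

We need a partition of unity whose overlap is polynomial in $\tau$. It comes from the standard device of diagonally shifted grids \citep[see, e.g.,][]{Chan}.

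\begin{lemma}\label{lem:partition}
For each $j\ge0$ there is a family $\mathcal Q_j$ of open cubes of side $2^{-j}$ in $\R^\tau$, consisting of $\tau+1$ grids, with the following property. There are smooth functions $\phi_Q\ge0$, compactly supported in $Q$, such that
\[
\sum_{Q\in\mathcal Q_j}\phi_Q=1,\qquad \|\nabla\phi_Q\|\le C\tau^{5/2}2^j,\qquad\|\nabla^2\phi_Q\|\le C\tau^54^j .
\]
\end{lemma}

\begin{proof}
By scaling, it suffices to treat $j=0$. Put $\delta=1/(\tau+1)$. Choose a smooth $1$-periodic function $\vartheta:\R\to[0,1]$ that is zero within distance $\delta/4$ of $\mathbb Z$ and one at distance at least $\delta/2$, with $|\vartheta'|\le C\tau$ and $|\vartheta''|\le C\tau^2$. For $\nu=0,\dots,\tau$, let $\beta_\nu(u)=\prod_{l=1}^\tau\vartheta(u_l-\nu\delta)$.

For each coordinate $l$, at most one $\nu$ has $\vartheta(u_l-\nu\delta)\ne1$. There are $\tau$ coordinates and $\tau+1$ shifts, so some $\beta_\nu(u)$ equals one. Hence the functions $\phi_\nu=\beta_\nu\prod_{\nu'<\nu}(1-\beta_{\nu'})$ sum to one. The product rule bounds the gradient and Hessian of $\beta_\nu$ by $C\tau^{3/2}$ and $C\tau^3$, and those of $\phi_\nu$ by $C\tau^{5/2}$ and $C\tau^5$. For a cube $Q$ of the unit grid shifted by $(\nu\delta,\dots,\nu\delta)$, take $\phi_Q=\phi_\nu\mathbf 1_Q$. It is smooth because $\phi_\nu$ vanishes near the boundary of $Q$.
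\end{proof}

We call the members of $\mathcal Q_j$ the cells of level $j$. Level $-1$ has the single cell $\R^\tau$, with $\phi_{\R^\tau}=1$. Every point lies in at most $\tau+1$ cells of each level.

Fix a smooth function $\chi_0:\R\to[0,1]$ that is one on $(-\infty,1]$ and zero on $[4,\infty)$. Define
\[
\chi(w)=\chi_0(\|w\|^2),\qquad \pi_b(w)=\big(\sqrt B\,w^b,\ \chi(w)\big)\in\R^\tau .
\]
Let $\mathcal A$ be the set of tuples $\alpha=(b,j,Q,Q')$ such that $1\le b\le B$, $0\le j\le t$, $Q\in\mathcal Q_j$, $Q'\in\mathcal Q_{j-1}$, and $Q\cap Q'$ meets the ball of radius $d$ about the origin. At most $(\tau+1)(2^{t+2}d)^\tau\le(\tau+1)e^{t\tau}$ cells of each of these levels meet the ball. Hence $|\mathcal A|\le e^{3t^2}$. With $a=c_1t^{-9}$ and a small absolute constant $c_1$, put
\[
\varphi_\alpha(w)=\frac{a\,4^{-j}}{B}\,\phi_Q(\pi_b(w))\,\phi_{Q'}(\pi_b(w)).
\]

Let $\gamma\le1/4$ be a small absolute constant. Draw independently a matrix $A\in\R^{q\times p}$ with i.i.d.\ $\mathcal N(0,1/d)$ entries, a vector $v\sim\mathcal N(0,\gamma^2I_p/p)$, and i.i.d.\ $\mathcal N(0,1)$ variables $\xi_\alpha$, $\alpha\in\mathcal A$. For a parameter $K\ge1$ and a point $x=(y,z)$, set
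\[
w=\sqrt K\,(z-Ay),\qquad W(w)=\sum_{\alpha\in\mathcal A}\xi_\alpha\varphi_\alpha(w),
\]
and
\[
G(x)=\tfrac12\|y\|^2+\tfrac12\|w\|^2+W(w)+\chi(w)\,v^\top y .
\]
Here $\{z=Ay\}$ is the valley floor, $v$ is the slope and $W$ is the roughness.

Finally, we make the function independent of $(A,v,\xi)$ far from the origin. Fix a smooth convex function $\Lambda$ with $\Lambda=0$ on $(-\infty,16]$ and $\Lambda'=1$ on $[64,\infty)$. Define
\begin{align}\label{eq:hard}
F(x)=\zeta(x)G(x)+C_1K\Lambda(\|x\|^2),\qquad\zeta(x)=\chi_0(\|x\|^2/64).
\end{align}
Let $\mathcal G$ be the event that $\|A\|\le2$, $\|v\|\le2\gamma$ and $\max_\alpha|\xi_\alpha|\le3t$. Standard Gaussian tail bounds and $|\mathcal A|\le e^{3t^2}$ give $\Prob(\mathcal G)\ge1/2$.

\begin{lemma}\label{lem:valid}
The absolute constants $c_1,\gamma,C_1,C_2$ can be chosen so that the following holds on $\mathcal G$. Everywhere on $\R^d$,
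\[
\tfrac1{32}I\preceq\nabla^2F\preceq C_2KI,\qquad|\zeta G|\le C_2K .
\]
The minimizer $x^*=(y^*,z^*)$ of $F$ satisfies $y^*=-v$ and $\|x^*\|<4$.
\end{lemma}

\begin{proof}
Write $W=B^{-1}\sum_b\omega_b\circ\pi_b$, where $\omega_b=a\sum_{j,Q,Q'}4^{-j}\xi_{(b,j,Q,Q')}\phi_Q\phi_{Q'}$. There are $t+1$ levels. At any point, at most $(\tau+1)^2$ terms of each level contribute to $\omega_b$ or its derivatives. By Lemma \ref{lem:partition}, the value, gradient and Hessian of $\omega_b$ are therefore bounded by $Cat^9=Cc_1$.

For a unit vector $e\in\R^q$, the directional derivatives of $\pi_b$ satisfy
\[
\frac1B\sum_b\|D_e\pi_b\|^2=1+(D_e\chi)^2\le C,\qquad\|D_e^2\pi_b\|\le C .
\]
By the chain rule, $|W|$, $\|\nabla W\|$ and $\|\nabla^2W\|$ are at most $Cc_1$. Choose $c_1$ so that this is at most $1/4$.

For $\|y\|\le16$, the Hessian of $\chi(w)v^\top y$ in the variables $(y,w)$ has norm at most $C\gamma$. Choose $\gamma$ so that this is at most $1/4$. In these variables, the Hessian of $G$ then lies between $I/2$ and $3I/2$. The linear map $x\mapsto(y,w)$ has norm at most $4\sqrt K$, and its inverse has norm at most $4$. Hence $I/32\preceq\nabla^2G\preceq24KI$ on $\{\|x\|\le16\}$.

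Let $w^*$ minimize $\|w\|^2/2+W(w)$. Then $\|w^*\|=\|\nabla W(w^*)\|\le1/4$, so $\chi=1$ near $w^*$. The point $x^*$ with coordinates $(y,w)=(-v,w^*)$ is thus stationary for $G$, and $\|x^*\|<4$. Together with $|G(0)|\le1/4$, this gives $|G|,\|\nabla G\|\le CK$ on $\{\|x\|\le16\}$. Consequently $|\zeta G|,\|\nabla^2(\zeta G)\|\le CK$ everywhere.

The function $\Lambda(\|x\|^2)$ is convex with bounded Hessian, and its Hessian equals $2I$ for $\|x\|\ge8$. Also, $\zeta=1$ for $\|x\|\le8$. Choosing $C_1$ and then $C_2$ large gives the stated bounds. Since $F=G$ near $x^*$, this point minimizes $F$.
\end{proof}

\paragraph{Normalization.}
Take $K=\kappa/(32C_2)$, which is at least one if $C_0\ge32C_2$. Let $\epsilon_0=(\gamma/80)^2/64$ and $\varrho^2=\epsilon/(32m\epsilon_0)$. If $c_0\le2\epsilon_0$, then on $\mathcal G$ the function $(\epsilon/\epsilon_0)F(x/\varrho)$ belongs to $\mathcal F(m,M,R)$. This change of units preserves $\sigma/\epsilon$ and $n_c$. We may therefore assume that $\epsilon=\epsilon_0$ and run the algorithm on \eqref{eq:hard}. By Lemma \ref{lem:valid}, on $\mathcal G$ its output $\widehat x=(\widehat y,\widehat z)$ satisfies
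\begin{align}\label{eq:success}
F(\widehat x)-F(x^*)\le\epsilon_0\quad\Longrightarrow\quad\|\widehat y+v\|\le\gamma/80 .
\end{align}
Put $r_i=n_i/n_c$. Under either budget in the theorem,
\begin{align}\label{eq:ri}
r_i\le(d\kappa)^2\le d^6,\qquad n_i/\sigma^2=d\,r_i/\epsilon_0^2 .
\end{align}

From now on, $\Prob$ is the joint law of $(A,v,\xi)$ and the transcript, which consists of the seed and all answers. We do not condition on $\mathcal G$. The function \eqref{eq:hard} and the run are defined on its complement as well.

\subsection{Geometry of the Design}

Write the design points as $x_i=(y_i,z_i)$, add the point $x_0=0$, and put $w_i=\sqrt K(z_i-Ay_i)$. For each block $b$, construct a subspace $U_b\subseteq\R^p$ as follows. Start from $U_b=\{0\}$. As long as some pair $0\le i,k\le N$ satisfies
\begin{align}\label{eq:violation}
\operatorname{dist}(y_i-y_k,U_b)>70\sqrt{B/K}\,\|w_i^b-w_k^b\|,
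\end{align}
add $y_i-y_k$ to $U_b$ for the lexicographically first such pair. Each step increases the dimension, so the procedure stops. Let $\Pi_b$ be the orthogonal projector onto the orthogonal complement of the final $U_b$. Then
\begin{align}\label{eq:lipschitz}
\|\Pi_b(y_i-y_k)\|\le70\sqrt{B/K}\,\|w_i^b-w_k^b\|\qquad\text{for all }0\le i,k\le N .
\end{align}
Put $\Pi=B^{-1}\sum_b\Pi_b$, so that $0\preceq\Pi\preceq I$. This matrix is a function of $A$ and the transcript.

For a design chosen independently of $A$, the random-projection argument of \citet{JL} would give $U_b=\{0\}$ with high probability. The next lemma shows that an adaptive design creates few exceptional directions.

\begin{lemma}\label{lem:geometry}
If $c_0\le1/600$, then $\Prob(\mathcal G\cap\{\tr\Pi<7p/8\})\le e^{-d^2/100}$.
\end{lemma}

\begin{proof}
\emph{Step 1: change of measure.} Let $D=C_2K\le d^2$. Define a reference law $\Prob_0$ under which $(A,v,\xi)$ has the same distribution but does not affect the answers. Under $\Prob_0$, each new design point $x_i$ receives the mean $C_1K\Lambda(\|x_i\|^2)+\mu$, with a fresh $\mu\sim\mathcal N(0,D^2)$. All replications at that point add independent $\mathcal N(0,\sigma^2)$ noise to this mean.

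Let $\mathcal L_i(\mu)$ be the product of the Gaussian densities of the $n_i$ answers at $x_i$ for a given $\mu$. Condition on the seed and on $(A,v,\xi)$. Multiplying the successive conditional densities and grouping them by design point shows that the answers have density $\prod_i\mathcal L_i(\mu_i)$ under $\Prob$, where $\mu_i=\zeta(x_i)G(x_i)$. Under $\Prob_0$, their density is
\[
\prod_i\int\mathcal L_i(\mu)\frac{e^{-\mu^2/(2D^2)}}{\sqrt{2\pi}D}\,d\mu
=\prod_i\Big(1+\frac{n_iD^2}{\sigma^2}\Big)^{-1/2}\max_\mu\Big\{\mathcal L_i(\mu)e^{-\mu^2/(2D^2)}\Big\}.
\]
On $\mathcal G$ we have $|\mu_i|\le D$. Taking $\mu=\mu_i$ in each maximum and using \eqref{eq:ri}, we obtain
\begin{align}\label{eq:ratio}
\frac{d\Prob}{d\Prob_0}\le\big(e(1+d^{11}/\epsilon_0^2)\big)^{N/2}\le d^{6N}\le e^{d^2/100}\qquad\text{on }\mathcal G .
\end{align}

\emph{Step 2: the reference law.} Under $\Prob_0$ the design is independent of $A$, so we condition on it. Let $A_b\in\R^{t\times p}$ be the $b$-th block of rows of $A$. Fix an ordered list of $l$ pairs of design points. Denote their differences by $(\Delta y_s,\Delta z_s)$, $s=1,\dots,l$, and let $\delta_s$ be the distance from $\Delta y_s$ to the span of $\Delta y_1,\dots,\Delta y_{s-1}$. If the construction of $U_b$ begins with this list, then \eqref{eq:violation} and $Bt\ge d/3$ give $\delta_s>0$ and
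\[
\|\Delta z_s^b-A_b\Delta y_s\|<\frac{\delta_s}{70\sqrt B}\le\frac{\delta_s}{40}\sqrt{\frac td}\qquad\text{for all }s\le l .
\]
Given $A_b\Delta y_1,\dots,A_b\Delta y_{s-1}$, the vector $A_b\Delta y_s$ is Gaussian with covariance $\delta_s^2I_t/d$. By \eqref{eq:smallball}, the displayed event has probability at most $e^{-3tl}$.

There are at most $(N+1)^{2l}\le e^{tl}$ lists. Hence $\Prob_0(\dim U_b\ge l)\le e^{-2tl}$ and $\E_0[e^{t\dim U_b}]\le2$, conditionally on the design. The subspaces $U_b$ are conditionally independent, because they use disjoint rows of $A$. Since $\tr\Pi=p-B^{-1}\sum_b\dim U_b$ and $pq\ge2d^2/9$,
\[
\Prob_0(\tr\Pi<7p/8)=\Prob_0\Big(t\sum_b\dim U_b>pq/8\Big)\le2^Be^{-d^2/36}\le e^{-d^2/50}.
\]
Combining this with \eqref{eq:ratio} proves the lemma.
\end{proof}

\subsection{Interpolation of the Slope}

Put $\chi_i=\chi(w_i)$ and $Y_i=\chi_iy_i$, so that the slope contributes $v^\top Y_i$ to $G(x_i)$. The following deterministic lemma shows that the roughness can imitate most of this contribution.

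\begin{lemma}\label{lem:interp}
For every $A$ and every design satisfying \eqref{eq:ri}, there are vectors $E_\alpha\in\R^p$, $\alpha\in\mathcal A$, such that
\begin{align}\label{eq:interp}
\sum_\alpha\|E_\alpha\|^2+\sum_{i=1}^N\frac{n_i}{\sigma^2}\Big\|\Pi Y_i-\sum_\alpha\varphi_\alpha(w_i)E_\alpha\Big\|^2
\le\frac{Cd}{K}\min\Big\{t^{11}V,\ \frac S{n_c}\Big\}.
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:lipschitz} with $k=0$ and the Cauchy--Schwarz inequality give
\[
\|\Pi Y_i\|\le70\chi_i\|w_i\|/\sqrt K\le140/\sqrt K .
\]
The choice $E_\alpha=0$ therefore attains the bound with $S/n_c$. It remains to attain the bound with $V$.

\emph{Step 1: values on cells.} Fix $b$. Consider a cell $Q$ of level $j\ge0$ that contains at least one of $\pi_b(w_1),\dots,\pi_b(w_N)$. Among the indices $k\ge1$ with $\pi_b(w_k)\in Q$, choose one with the smallest $\chi_k$, and put $P_b(Q)=\Pi_bY_k$. Put $P_b(\R^\tau)=0$ at level $-1$. Define
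\[
\lambda_{i,b}=70\sqrt{\tau/K}\,\big(1+\sqrt B\,\|w_i^b\|\big)\,\mathbf 1\{\chi_i>0\}.
\]
Since $\chi_i>0$ implies $\|w_i\|\le2$,
\begin{align}\label{eq:lambda}
\frac1B\sum_b\lambda_{i,b}^2\le\frac{Ct}K .
\end{align}
We claim that every cell $Q$ of level $j\ge-1$ containing $\pi_b(w_i)$ satisfies
\begin{align}\label{eq:cell}
\|P_b(Q)-\Pi_bY_i\|\le2^{-j}\lambda_{i,b}.
\end{align}
If $\chi_i=0$, both vectors vanish, by the choice of $k$. If $\chi_i>0$ and $j=-1$, use \eqref{eq:lipschitz} for the pair $(i,0)$. If $\chi_i>0$ and $j\ge0$, write
\[
\Pi_b(Y_k-Y_i)=\chi_k\Pi_b(y_k-y_i)+(\chi_k-\chi_i)\Pi_by_i .
\]
Both $\sqrt B\|w_k^b-w_i^b\|$ and $|\chi_k-\chi_i|$ are at most the diameter $2^{-j}\sqrt\tau$ of $Q$. Applying \eqref{eq:lipschitz} to the pairs $(k,i)$ and $(i,0)$ gives \eqref{eq:cell}.

In particular, if $Q\in\mathcal Q_j$, $Q'\in\mathcal Q_{j-1}$ and $\pi_b(w_i)\in Q\cap Q'$, then
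\begin{align}\label{eq:increment}
\|P_b(Q)-P_b(Q')\|\le3\cdot2^{-j}\lambda_{i,b}.
\end{align}

\emph{Step 2: coefficients.} Assign to each design point a depth $L_i\in\{-1,0,\dots,t\}$, to be chosen in Step 4. Call $\alpha=(b,j,Q,Q')\in\mathcal A$ \emph{selected} if some $i\ge1$ has $j\le L_i$ and $\pi_b(w_i)\in Q\cap Q'$. Put
\[
E_\alpha=a^{-1}4^j\big(P_b(Q)-P_b(Q')\big)
\]
if $\alpha$ is selected, and $E_\alpha=0$ otherwise. A design point selects at most $(\tau+1)^2$ tuples for each $b$ and $j$. By \eqref{eq:increment}, \eqref{eq:lambda} and $Bt\le d$,
\begin{align}\label{eq:cost}
\sum_\alpha\|E_\alpha\|^2\le\frac{9(\tau+1)^2}{a^2}\sum_i\sum_b\sum_{j=0}^{L_i}4^j\lambda_{i,b}^2
\le\frac{Cd\,t^{20}}K\sum_{i:\,L_i\ge0}4^{L_i}.
\end{align}

\emph{Step 3: residuals.} Fix $i$, and evaluate the functions $\phi_Q$ of block $b$ at $\pi_b(w_i)$. Then
\begin{align}\label{eq:expansion}
\sum_\alpha\varphi_\alpha(w_i)E_\alpha=\frac1B\sum_b\sum_{j=0}^t\ \sum_{Q,Q':\,(b,j,Q,Q')\text{ selected}}\phi_Q\phi_{Q'}\big(P_b(Q)-P_b(Q')\big).
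\end{align}
If $\chi_i=0$, every term vanishes by \eqref{eq:increment}, and $Y_i=0$.

Suppose that $\chi_i>0$. Then $\|\pi_b(w_i)\|\le2\sqrt B+1\le d$. For $0\le j\le L_i$, every tuple with $\pi_b(w_i)\in Q\cap Q'$ therefore belongs to $\mathcal A$ and is selected. Let $H_{b,j}=\sum_Q\phi_QP_b(Q)$, where the sum is over the level-$j$ cells containing $\pi_b(w_i)$. Since both partitions sum to one, the innermost sum in \eqref{eq:expansion} equals $H_{b,j}-H_{b,j-1}$ for these $j$. As $H_{b,-1}=0$, the levels up to $L_i$ add up to $H_{b,L_i}$. By \eqref{eq:cell}, this vector is within $2^{-L_i}\lambda_{i,b}$ of $\Pi_bY_i$.

By \eqref{eq:increment}, each level $j>L_i$ contributes a vector of norm at most $3\cdot2^{-j}\lambda_{i,b}$. Summing over these levels, averaging over $b$ and using \eqref{eq:lambda}, we get
\begin{align}\label{eq:residual}
\Big\|\Pi Y_i-\sum_\alpha\varphi_\alpha(w_i)E_\alpha\Big\|^2\le\Big(\frac{4\cdot2^{-L_i}}B\sum_b\lambda_{i,b}\Big)^2\le\frac{Ct}K\,4^{-L_i}.
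\end{align}

\emph{Step 4: depths.} By \eqref{eq:ri}, \eqref{eq:cost} and \eqref{eq:residual}, the left side of \eqref{eq:interp} is at most
\[
\frac{Cdt}K\sum_i\Big(t^{20}4^{L_i}\mathbf 1\{L_i\ge0\}+r_i4^{-L_i}\Big).
\]
If $r_i<t^{20}$, take $L_i=-1$. The summand is then $4r_i\le4t^{10}\psi(r_i)$. Otherwise, take the integer $L_i\ge0$ with $4^{L_i}\le\sqrt{r_i}/t^{10}<4^{L_i+1}$. We have $L_i\le t$ because $\sqrt{r_i}\le d^3\le4^t$, and the summand is at most $5t^{10}\sqrt{r_i}=5t^{10}\psi(r_i)$. Summing over $i$ gives $Cdt^{11}V/K$.
\end{proof}

\subsection{Posterior Uncertainty about the Minimizer}

For fixed $A$, the function \eqref{eq:hard} is affine in the Gaussian vector $(v,\xi)$. The queries are determined by the seed and the earlier answers. By Bayes' formula, the law of $(v,\xi)$ given $A$ and the transcript is Gaussian, and its precision is the quadratic form
\[
(u,\eta)\mapsto\frac p{\gamma^2}\|u\|^2+\|\eta\|^2+\sum_i\frac{n_i\zeta(x_i)^2}{\sigma^2}\Big(u^\top Y_i+\sum_\alpha\eta_\alpha\varphi_\alpha(w_i)\Big)^2 .
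\]
The marginal precision of $v$ is obtained by minimizing over $\eta$. Write it as $(p/\gamma^2)I+J$, where $J\succeq0$.

For each coordinate vector $e_l$ of $\R^p$, substitute $u=\Pi e_l$ and $\eta_\alpha=-e_l^\top E_\alpha$, and sum over $l$. Since $0\le\zeta\le1$, this shows that $\tr(\Pi J\Pi)$ is at most the left side of \eqref{eq:interp}. Under either budget in the theorem, Lemma \ref{lem:interp} gives
\[
\tr(\Pi J\Pi)\le Cc_0d^2\le p^2,
\]
provided that $c_0$ is small enough.

Suppose that $\tr\Pi\ge7p/8$. Then $\tr(I-\Pi^2)\le2\tr(I-\Pi)\le p/4$. Let $T$ be the spectral projector of $J$ for the eigenvalues above $4p$. We have
\[
p^2\ge\tr(J\Pi^2)\ge4p\tr(T\Pi^2)\ge4p\,(\tr T-p/4),
\]
so $\tr T\le p/2$. Thus there is a subspace of dimension $k\ge p/2$ on which the posterior covariance of $v$ is at least $(p/\gamma^2+4p)^{-1}I\succeq\gamma^2I/(2p)$. The output $\widehat y$ is determined by the transcript. Projecting $\widehat y+v$ onto this subspace and applying \eqref{eq:smallball} gives
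\[
\Prob\big(\|\widehat y+v\|\le\gamma/80\ \big|\ A,\text{transcript}\big)\le e^{-3k}\le e^{-3d/4}.
\]

Combining this with \eqref{eq:success}, Lemma \ref{lem:geometry} and $\Prob(\mathcal G)\ge1/2$, we conclude that
\[
\Prob\big(F(\widehat x)-F(x^*)\le\epsilon_0\ \big|\ \mathcal G\big)\le2\big(e^{-d^2/100}+e^{-3d/4}\big)\le e^{-d/2}.
\]
Hence some realization of $(A,v,\xi)$ in $\mathcal G$ has success probability at most $e^{-d/2}$. After undoing the normalization, it is an infinitely differentiable member of $\mathcal F(m,M,R)$. \qed

\section{Proofs of the Corollaries}\label{app:cor}

\subsection{Proof of Corollary \ref{cor:schedule}}

Order the batches so that $n_1\ge\dots\ge n_N$, and put $\psi_k=\psi(n_k/n_c)$. Since $\sum_{k\le N}1/k\le1+\log N$, some $k$ satisfies $k\psi_k\ge V/(1+\log N)\ge152d\kappa\ell$. Because $\psi_k\le\sqrt\kappa$ and $\ell\ge1$, it follows that $k\ge8d\sqrt\kappa\,\ell+144d\kappa/\psi_k$. By Theorem \ref{thm:upper}, the first $k$ batches suffice to run Algorithm \ref{alg:main} with $n=n_k$. \qed

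\subsection{Proof of Corollary \ref{cor:frontier}}

Consider an $\epsilon$-accurate algorithm with budgets $N$ and $S$. The Cauchy--Schwarz inequality gives $V\le\sqrt{NS/n_c}$ on every run. The two parts of Theorem \ref{thm:lower} therefore force
\[
\sqrt{NS/n_c}>c_0d\kappa/\log^{11}d,\qquad S>c_0d\kappa n_c .
\]
This is the lower bound.

For the upper bound, put $\nu=288d\kappa/N$ and $n=\lceil n_c\max\{\nu,\nu^2\}\rceil$. Then $\psi(n/n_c)\ge\nu$, so Algorithm \ref{alg:main} uses at most $N$ batches. It uses at most $Nn\le N+288d\kappa n_c\max\{1,\nu\}$ samples. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}

Note that $1/\psi(1/n_c)=\max\{n_c,\sqrt{n_c}\}$. The upper bound is Theorem \ref{thm:upper} with $n=1$.

Now let $S$ be the budget of an $\epsilon$-accurate algorithm. If $S>c_0d^2/\log d$, the lower bound holds. Otherwise, Theorem \ref{thm:lower} applies because $N\le S$. Since $\psi(n_i/n_c)\le n_i\psi(1/n_c)$, every run has $V\le S\psi(1/n_c)$. Hence
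\[
S>\frac{c_0d\kappa}{\log^{11}d}\max\{n_c,\sqrt{n_c}\}.
\]
Proposition \ref{pro:exact} supplies the remaining term $d\sqrt\kappa$. \qed

\subsection{Proof of Corollary \ref{cor:convex}}

For the lower bounds, the class $\mathcal F(0,M,R)$ contains $\mathcal F(m,M,R)$ with $m=\epsilon/(c_0R^2)$. This subclass has condition number $c_0MR^2/\epsilon$ and satisfies Assumption \ref{ass:range}.

For the upper bounds, add the known term $\epsilon\|x\|^2/(2R^2)$ to every answer. The regularized function has condition number at most $1+MR^2/\epsilon$, and its minimizer has norm at most $R$. Every $\epsilon/2$-minimizer of it is an $\epsilon$-minimizer of $F$. Apply Theorem \ref{thm:upper} as in the two preceding proofs. \qed

\end{document}
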